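# Order-Optimal Recovery of Bandlimited Signals from Quantized Integrate-and-Fire Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, the minimax mean squared error (MSE) of an integrate-and-fire time encoding machine (IF-TEM) whose firing intervals are quantized with $N$ bits, under the model of independent uniform quantization errors. Let $R$ be the ratio of the longest possible firing interval to the Nyquist period, and let $\alpha$ be the ratio of the bias to the amplitude bound $c$. We assume that $R<1$ and $\alpha>1$ are bounded away from one. For finite-energy bandlimited signals, Naaman, Bernardo, Cohen and Eldar gave an MSE bound of order $c^2R\,4^{-N}$. With the same encoder, we obtain $c^2R^24^{-N}$ on every window $[-L,L]$, with the accumulation of timing errors fully accounted for. This order is optimal until the window is so long that the zero estimate does as well. For bounded signals with band limit $\Omega$, the minimax MSE has order $c^2\min\{1,R^24^{-N}(1+\Omega L/\alpha^2)\}$, and no nonadaptive choice of quantization thresholds improves it. Recording dithered firing times with $N$ bits each gives order $c^2R^44^{-N}$ on every window. On bounded signals, this is smaller by a factor of order $R^2$ than the worst-case error of any uniform sampler with nonadaptive thresholds, the same bit depth and a comparable rate.

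**Index Terms.** Quantization, time encoding machine, integrate-and-fire, bandlimited signals, minimax estimation.

## I. Introduction

The accuracy of an analog-to-digital converter (ADC) depends on its sampling rate, its bit depth and its decoder. A classical ADC quantizes amplitudes taken on a uniform clock. An integrate-and-fire time encoding machine (IF-TEM) instead integrates the biased input and fires whenever the integral reaches a threshold. A bandlimited (BL) input is determined by the exact firing times if the longest firing interval is shorter than the Nyquist period [2], [3]. In a digital system the intervals must be quantized, and the question is how much accuracy remains.

Lazar and Tóth [2] analyzed this question for an iterative decoder. Building on their work, Naaman, Bernardo, Cohen and Eldar [1, Theorem 2] bounded the long-time average error of the IF-TEM, for signals of energy at most $E$ and band limit $\Omega$, by

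$$
\frac{R}{(1-R)^2}\,\frac{\alpha+1}{\alpha-1}\,\frac{c^2}{3}\,4^{-N},\qquad c^2=\frac{E\Omega}{\pi}. \tag{1}
$$

Here $N$ is the bit depth, $\alpha c$ is the bias, and $1/R$ is the guaranteed oversampling factor. The quantization errors are modeled as independent and uniform. Omar and Cohen [4] tightened the analysis and introduced an adaptive bias. Adaptive compression of the intervals was studied in [5], and an asymptotic bound for shift-invariant spaces appears in [6]. To our knowledge, for the encoder of [1] there is no earlier bound that decays faster than the first power of $R$, and no lower bound valid for all decoders.

A difficulty specific to time encoding is that the interval errors add up. The recovered firing times drift away from the true ones as a random walk. The derivation of (1) treats this drift by an approximation, which we avoid.

We make three contributions, for $\alpha\ge\alpha_0>1$ and $R\le R_0<1$.

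1. For the encoder, error model and signal class of (1), we give a decoder with MSE $O(c^2R^24^{-N})$ on every window $[-L,L]$ (Theorem 1).
2. We find the order of the minimax MSE jointly in $R$, $N$, $\alpha$ and $L$, both for finite-energy and for bounded BL signals (Theorem 2). For bounded signals, the lower bound covers all nonadaptive thresholds, whether nonuniform, time-varying or random. It shows that drift cannot be removed in the worst case.
3. We compare the IF-TEM and the classical ADC on bounded signals when both are decoded optimally (Theorem 3). Quantized intervals gain at most a constant factor over the dithered classical ADC. Dithered quantization of the firing times gains a factor of order $R^2$.

The constants depend only on $\alpha_0$ and $R_0$, and we do not evaluate them. The improvement over (1) is therefore in the order of decay, and we claim no numerical gain at a given moderate $R$. Encoders with feedback can reach exponential accuracy [17] and are outside our lower bounds.

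Several ingredients have precedents. For amplitude samples and finite frames, consistent reconstruction is known to give an MSE that decays as the inverse square of the oversampling factor [7]–[11]. Our rounding step is the correlated-sampling estimator of [12], applied with a pilot computed from half of the data. The advantage of unbiased over plug-in estimates of integrals, under noise with a sharp boundary, is studied in [13]. Our lower bound uses the probability that a query algorithm reads a given bit, a notion taken from [14]. Quantization of the firing instants themselves is considered in [15], [16].

Section II sets up the problem. Section III analyzes the quantized intervals. Section IV contains the error bounds and the comparison with the classical ADC. Section V gives a consequence for finite-rate-of-innovation (FRI) signals, and Section VI concludes.

## II. Preliminaries and Problem Formulation

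### A. IF-TEM and Classical Samplers

Let $|x(t)|\le c$. An IF-TEM with bias $b=\alpha c$, scaling $\kappa$ and threshold $\delta$ fires at the times $t_k$, $k\in\mathbb Z$, defined by

$$
t_0=0,\qquad \int_{t_k}^{t_{k+1}}(b+x(t))\,dt=\theta\triangleq\kappa\delta .
$$

The intervals $T_k=t_{k+1}-t_k$ lie in $J=[T_-,T_+]$, where $T_\pm=\theta/(b\mp c)$. For $K=2^N\ge2$, put

$$
R=\frac{\Omega T_+}{\pi},\qquad \Delta=\frac{T_+-T_-}{K},\qquad \varepsilon=\frac RK .
$$

As in [1], the decoder receives

$$
\hat T_k=T_k+d_k,\qquad d_k\ \text{i.i.d. uniform on }[-\Delta/2,\Delta/2]. \tag{2}
$$

A classical sampler with oversampling factor $OS$ quantizes the values $x(kT_s)$, where $T_s=\pi/(\Omega\,OS)$.

**Definition 1.** A *nonadaptive threshold quantizer* is a possibly random sequence of sets $\Theta_k\subset\mathbb R$, each with at most $K$ points, independent of the input and known to the decoder. Its $k$th output is the cell containing the $k$th measurement, where $\Theta_k$ divides the line into cells closed on the left.

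Model (2) is exact under subtractive dither [18]. Take $\Theta_k=(U_k+\Delta\mathbb Z)\cap(T_-,T_+]$ with $U_k$ i.i.d. uniform on $[0,\Delta)$. The midpoint of the cell of $U_k+\Delta\mathbb Z$ containing $T_k$ has the law (2), and it determines both $U_k$ and the cell. Thus (2) is a case of Definition 1. A shifted grid cuts $J$ into $K+1$ cells. Multiplying $\Delta$ by $K/(K-1)$ restores exactly $N$ bits and changes only the constants below.

Throughout, we fix $\alpha_0>1$ and $R_0\in[1/2,1)$ and assume

$$
\alpha\ge\alpha_0,\qquad R\le R_0. \tag{3}
$$

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide positive constants that depend only on $\alpha_0$ and $R_0$. We write $\langle t\rangle=1+|t|$.

Theorems are stated in physical units. In lemmas and proofs we rescale time and amplitude so that $\Omega=c=1$. Then

$$
b=\alpha,\qquad T_-\asymp T_+=\pi R,\qquad \theta\asymp\alpha R,\qquad \Delta=\frac{2\pi\varepsilon}{\alpha+1}. \tag{4}
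$$

### B. Sampling of BL Signals

**Definition 2.** The class $\mathcal B$ consists of the real continuous signals with $|x|\le c$ whose distributional spectrum lies in $[-\Omega,\Omega]$. The class $\mathcal E$ consists of the real signals with spectrum in $[-\Omega,\Omega]$ and energy at most $E=\pi c^2/\Omega$.

The class in (1) is $\mathcal E$, and $\mathcal E\subset\mathcal B$ by the Cauchy–Schwarz inequality.

We use the following inequality of Duffin and Schaeffer [19]. If $f$ is entire of exponential type at most $\lambda$, and is real and bounded by $A$ on $\mathbb R$, then

$$
f'(t)^2+\lambda^2f(t)^2\le\lambda^2A^2,\qquad t\in\mathbb R. \tag{5}
$$

In particular $\|x'\|_\infty\le1$ on $\mathcal B$ in normalized units, and $\mathcal B$ is compact under locally uniform convergence. We also need a local form of a standard sampling inequality, proved in Appendix A.

**Lemma 1.** *Let $H$ be entire of exponential type at most $1$ and real on $\mathbb R$, with $H'$ bounded on $\mathbb R$. Suppose that every real number is within $\pi R_0/2$ of a set $S\subset\mathbb R$. Then*

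$$
\sup_{|t|\le\pi}\big(|H(t)|+|H'(t)|\big)\lesssim\sup_{p\in S}\frac{|H(p)|}{\langle p\rangle}.
$$

### C. Problem Formulation

A decoder is a measurable map from the entire quantized sequence to a function $\hat x$. For $L>0$ and a signal class $\mathcal C$, define

$$
\mathrm{MSE}_L=\mathbb E\,\frac1{2L}\int_{-L}^L|\hat x(t)-x(t)|^2dt,\qquad
\mathcal M_L(\mathcal C)=\inf_{\text{decoders}}\ \sup_{x\in\mathcal C}\ \mathrm{MSE}_L .
$$

The criterion in (1) takes $L\to\infty$ inside the expectation. On $\mathcal E$ that limit cannot be used to rank decoders, since it is zero for $\hat x=0$. We therefore seek bounds that hold for every finite $L$.

## III. Quantization Analysis

We describe the signal as a function of a continuous firing index $u$. Let

$$
F(t)=\int_0^t(\alpha+x),\qquad G(u)=F^{-1}(\theta u),\qquad g(u)=G'(u)=\frac{\theta}{\alpha+x(G(u))}\in J. \tag{6}
$$

Then $t_k=G(k)$ and $T_k=\int_k^{k+1}g$. The function $g$ gives the signal value at index $u$, and $G$ gives the time at which that value occurs. Only $G$ is affected by drift, so we estimate the two separately.

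### A. Estimating the Local Interval Length

Write $\operatorname{mid}$ for the midrange, the average of the maximum and the minimum. For $m$ of the errors in (2), let $\xi=\Delta-(\max d_k-\min d_k)$. This is the sum of the two outer spacings of the sample. So $\xi/\Delta$ has the $\mathrm{Beta}(2,m-1)$ law, or equals $1$ if $m=1$, and

$$
|\operatorname{mid}d_k|\le\frac\xi2,\qquad \mathbb E\,\xi^2=\frac{6\Delta^2}{(m+1)(m+2)}. \tag{7}
$$

The midrange thus estimates a constant with error of order $\Delta/m$. Since $g$ is not constant, we apply it to residuals within an iteration.

Fix a real Schwartz function $\varphi$ whose Fourier transform equals $1$ on $[-2,2]$. Let $\psi(r)=1/r$ for $r\ge1$ and $\psi(r)=2-r$ for $r<1$. For measurable $z:\mathbb R\to J$, define

$$
\Lambda z(u)=T_+\int_{\mathbb R}\varphi\Big(\int_v^uz\Big)dv,\qquad \mathcal Pz=T_+\,\psi(\Lambda z).
$$

The next lemma, proved in Appendix B, shows that $\mathcal Pz-g$ varies slowly on blocks much shorter than $1/R$.

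**Lemma 2.** *Let $x\in\mathcal B$, $e=z-g$ and $f=\mathcal Pz-g$. Then $f$ is locally Lipschitz, and almost everywhere*

$$
|f'(u)|\lesssim R\big(|e(u)|+e^*(u)\big),\qquad e^*(u)=R\int_{\mathbb R}\frac{|e(w)|}{\langle R(u-w)\rangle^2}\,dw .
$$

**Lemma 3.** *Under (2), there is an estimate $z:\mathbb R\to J$ such that, for every $x\in\mathcal B$,*

$$
\sup_u\ \mathbb E\,|z(u)-g(u)|^2\lesssim R^2\Delta^2. \tag{8}
$$

*There is also $R_1\asymp1$ such that, for $R\le R_1$, an estimate satisfying (8) can be formed from the even-indexed data alone, and another from the odd-indexed data alone.*

*Proof.* Let $m$ be even, let $B_i=[im,(i+1)m)$, and fix a parity. Start from $z_0\equiv T_+$. For $u\in B_i$, set

$$
z_{n+1}(u)=\Pi_J\Big(\mathcal Pz_n(u)+\operatorname*{mid}_k\Big[\hat T_k-\int_k^{k+1}\mathcal Pz_n\Big]\Big). \tag{9}
$$

Here $\Pi_J$ clips to $J$, and $k$ runs over the $m/2$ integers of the chosen parity in $B_i$.

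Let $f_n=\mathcal Pz_n-g$. The argument of $\Pi_J$ equals

$$
g(u)+\operatorname*{mid}_k\Big[d_k+f_n(u)-\int_k^{k+1}f_n\Big].
$$

The midrange is $1$-Lipschitz in the maximum norm, and clipping does not increase the distance to $g(u)$. Hence

$$
|z_{n+1}(u)-g(u)|\le|\operatorname*{mid}_kd_k|+\int_{B_i}|f_n'| .
$$

Let $a_n=\sup_u(\mathbb E|z_n(u)-g(u)|^2)^{1/2}$. By (7), Lemma 2 and Minkowski's integral inequality,

$$
a_{n+1}\le\frac{3\Delta}{m}+C_1Rm\,a_n
$$

for a constant $C_1\asymp1$. This step needs no independence between $z_n$ and the data.

Put $R_1=1/(4C_1)$. If $R\le R_1$, choose $m=2\lfloor R_1/R\rfloor$. Then $m\asymp1/R$ and $C_1Rm\le1/2$. Since $a_0\le K\Delta$, we get $a_n\le6\Delta/m+2^{-n}K\Delta$. So (8) holds after $n=\lceil\log_2(K/R)\rceil$ steps. The range $R>R_1$ is treated in Appendix C. ∎

### B. Accumulated Timing Error

Summing $n$ of the $\hat T_k$ gives an error of variance $n\Delta^2/12$. Integrating $z$ gives only the mean-square bound $n^2R^2\Delta^2$, because $z$ may be biased. Neither suffices for our purpose, but the two estimates can be combined.

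**Lemma 4.** *Under (2), there are estimates $\tilde T_k$ with $|\tilde T_k-T_k|\le\Delta$ such that, for every $x\in\mathcal B$ and $n\ge1$, the sums $S_j=\sum_{0\le k<j}(\tilde T_k-T_k)$ satisfy*

$$
\mathbb E\max_{0\le j\le n}S_j^2\lesssim nR\Delta^2 .
$$

*The same holds for sums over negative indices.*

*Proof.* If $R>R_1$, take $\tilde T_k=\hat T_k$ and apply Doob's maximal inequality.

Let $R\le R_1$. Let $p_k$ be the integral over $[k,k+1]$ of the estimate in Lemma 3 formed from the parity opposite to that of $k$. Then $\mathbb E|p_k-T_k|\lesssim R\Delta$. Define $\tilde T_k$ as the point of $p_k+\Delta\mathbb Z$ nearest to $\hat T_k$.

Condition on all odd-indexed errors, and let $k$ be even. Then $p_k$ is fixed. Write $(T_k-p_k)/\Delta=i+r$ with $i\in\mathbb Z$ and $0\le r<1$. By (2), the integer $(\tilde T_k-p_k)/\Delta$ equals $i+1$ with probability $r$ and $i$ otherwise. So the variables $\tilde T_k-T_k$, for even $k$, are conditionally independent, centered and bounded by $\Delta$. Their conditional variances are

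$$
\Delta^2r(1-r)\le\Delta^2|i+r|=\Delta\,|T_k-p_k| .
$$

Apply Doob's inequality conditionally and take expectations. The expected maximal square of the even partial sums is $O(nR\Delta^2)$. The odd partial sums satisfy the same bound, and $S_j$ is the sum of the two. ∎

## IV. Reconstruction Error with Quantization

### A. IF-TEM Upper Bound

We now combine the two estimates to obtain the improvement of (1).

**Theorem 1.** *Assume (2) and (3). There is a decoder, independent of $L$, such that for every $L>0$*

$$
\mathrm{MSE}_L\lesssim\frac{E\Omega}{\pi}\,R^2\,4^{-N}\qquad\text{for all }x\in\mathcal E, \tag{10}
$$

$$
\mathrm{MSE}_L\lesssim c^2\min\Big\{1,\ R^24^{-N}\Big(1+\frac{\Omega L}{\alpha^2}\Big)\Big\}\qquad\text{for all }x\in\mathcal B. \tag{11}
$$

*Proof.* We treat $t\ge0$, since negative times are symmetric. Take $z$ from Lemma 3 and $\tilde T_k$ from Lemma 4, and let $e=z-g$. Define an absolutely continuous function $\hat G$ by $\hat G(0)=0$ and

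$$
\hat G'(u)=z(u)+\tilde T_k-\int_k^{k+1}z,\qquad k<u<k+1 .
$$

Then $|\hat G'|\lesssim R$. The decoder is

$$
\hat u(t)=\min\big(\{u\ge0:\hat G(u)=t\}\cup\{t/T_-\}\big),\qquad \hat x(t)=\frac{\theta}{z(\hat u(t))}-\alpha .
$$

Since $z$ takes values in $J$, we have $|\hat x|\le1$, and so $\mathrm{MSE}_L\le4$.

*Timing error.* Let $U=L/T_-$ and $\Gamma=\sup_{[0,U]}|\hat G-G|$. For $u=k+r$ with $0\le r\le1$,

$$
\hat G(u)-G(u)=(1-r)S_k+rS_{k+1}+\int_k^ue-r\int_k^{k+1}e .
$$

We bound $\max_k(\int_k^{k+1}|e|)^2$ by the sum over $0\le k\le U$. Lemmas 3 and 4 then give

$$
\mathbb E\,\Gamma^2\lesssim(U+1)(R\Delta^2+R^2\Delta^2)\lesssim(1+L)\Delta^2. \tag{12}
$$

Let $0\le t\le L$. Either $\hat G(\hat u(t))=t$, or else $\hat u(t)=t/T_-$ and $\hat G(\hat u(t))<t\le G(\hat u(t))$. In both cases $|G(\hat u(t))-t|\le\Gamma$. By (6) and (4),

$$
|\hat x(t)-x(t)|\lesssim\frac\alpha R\,|e(\hat u(t))|+\sup_{|h|\le\Gamma}|x(t+h)-x(t)|. \tag{13}
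$$

*First term of (13).* On the set of $t$ with $\hat G(\hat u(t))=t$, apply the area formula for the Lipschitz map $\hat G$. On its complement, use $\hat u(t)=t/T_-$. This yields

$$
\int_0^Le(\hat u(t))^2dt\le\int_0^Ue(u)^2|\hat G'(u)|\,du+\int_0^Le(t/T_-)^2dt .
$$

By (8), the right side has expectation $O(LR^2\Delta^2)$. The first term therefore contributes $O(\alpha^2\Delta^2)=O(\varepsilon^2)$ to $\mathrm{MSE}_L$.

*Second term of (13).* It is at most $\Gamma$, because $\|x'\|_\infty\le1$. By (12), it contributes $O((1+L)\varepsilon^2/\alpha^2)$. This proves (11), and it proves (10) for $L\le1$.

For $x\in\mathcal E$, bound the second term instead by $\int_{-\Gamma}^{\Gamma}|x'(t+h)|\,dh$. The squared $L^2(\mathbb R)$ norm of this function is at most $4\Gamma^2\|x'\|_2^2\le4\pi\Gamma^2$. For $L\ge1$ its contribution is $O(\mathbb E\Gamma^2/L)=O(\Delta^2)=O(\varepsilon^2)$, which proves (10). ∎

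### B. Matching Lower Bounds

**Theorem 2.** *Assume (2) and (3). For every $L>0$,*

$$
\mathcal M_L(\mathcal E)\asymp c^2\min\Big\{R^24^{-N},\ \frac1{1+\Omega L}\Big\}, \tag{14}
$$

$$
\mathcal M_L(\mathcal B)\asymp c^2\min\Big\{1,\ R^24^{-N}\Big(1+\frac{\Omega L}{\alpha^2}\Big)\Big\}. \tag{15}
$$

*The lower bound in (15) remains valid when (2) is replaced by any nonadaptive threshold quantizer of the intervals $T_k$.*

The proof uses signals built from small pulses with random signs. A pulse of nonzero area shifts all later firing times. We move the later pulses by the same amount, so that the shift is almost invisible in the later intervals.

Fix a real Schwartz function $q$ with spectrum in $[-1/2,1/2]$, $q(0)\ne0$ and $\int q=1$. Put

$$
P(t)=\int_{-\infty}^tq,\qquad Q(t)=q(t)\sin(t/2).
$$

Choose an interval $I\subset(0,1)$ and $\gamma>0$ with $|Q''|\ge2\gamma$ on $I$. Then choose a positive multiple $\ell$ of $2\pi$ so large that $\sum_{j\ne0}|Q''(t-j\ell)|\le\gamma$ on $I$.

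For signs $\sigma_j=\pm1$ and amplitudes $0<a\le\eta\le1$, consider two families of pulses.

- Family A: $P_j=a\sigma_jQ$ for $0\le j\le n$.
- Family B: $P_j=a\sigma_jP$ for $1\le j\le n$, and $P_j=\eta Q$ for $n<j\le2n$.

In both families, set

$$
s_j=j\ell-\frac1\alpha\sum_{i<j}P_i(+\infty),\qquad \Phi_\sigma(t)=\alpha t+\sum_jP_j(t-s_j).
$$

Consecutive $s_j$ are at least $\ell-1$ apart, and

$$
\Phi_\sigma(s_j)-\alpha j\ell=\sum_{i<j}\big[P_i(s_j-s_i)-P_i(+\infty)\big]+\sum_{i\ge j}P_i(s_j-s_i).
$$

By the rapid decay of $q$, we can therefore fix a small absolute constant $\eta$ such that

$$
|\Phi_\sigma'-\alpha|\le\tfrac12,\qquad|\Phi_\sigma(0)|\le\tfrac12,\qquad|\Phi_\sigma(s_j)-\alpha j\ell|\le1. \tag{16}
$$

Let $G_\sigma(u)=\Phi_\sigma^{-1}(\theta u)$, $\tau_\sigma=G_\sigma(0)$ and $T_k(\sigma)=G_\sigma(k+1)-G_\sigma(k)$. By (16), $|\tau_\sigma|\le1$. In family A we have $\tau_\sigma=0$, since $Q$ vanishes on $\ell\mathbb Z$. For $1\le\nu\le1+1/(2\alpha)$, define

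$$
x_{\sigma,\nu}(t)=\nu^{-1}\Phi_\sigma'(t/\nu+\tau_\sigma)-\alpha .
$$

Its spectrum lies in $[-1,1]$ and $|x_{\sigma,\nu}|\le\alpha(\nu-1)+1/2\le1$, so $x_{\sigma,\nu}\in\mathcal B$. Its integral in (6) is $F(t)=\Phi_\sigma(t/\nu+\tau_\sigma)$. Its firing intervals are therefore exactly $\nu T_k(\sigma)$.

The following two lemmas are proved in Appendices D and E.

**Lemma 5.** *Suppose that $\sigma$ and $\bar\sigma$ differ only in coordinate $j$, and let $r=\theta/\alpha$. In both families,*

$$
|T_k(\bar\sigma)-T_k(\sigma)|\lesssim\frac{aR}{\alpha}\,\langle kr-j\ell\rangle^{-3}.
$$

*In family A, also $|G_{\bar\sigma}(k)-G_\sigma(k)|\lesssim(a/\alpha)\langle kr-j\ell\rangle^{-3}$. In family B, $|\tau_{\bar\sigma}-\tau_\sigma|\lesssim aj^{-3}$, and hence $|\tau_{\bar\sigma}-\tau_\sigma|\lesssim a$ for any two sign vectors.*

**Lemma 6.** *Let $\sigma$ be a uniform sign vector indexed by finitely many integers, and let $\omega$ be independent of $\sigma$. For $k\in\mathbb Z$, let a measurement $Y_k(\omega,\sigma)$ be quantized with a locally finite set of thresholds $\Theta_k(\omega)$. Let $0<r\le\pi$, and suppose that:*

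1. *changing $\sigma_j$ changes $Y_k$ by at most $A\langle kr-j\ell\rangle^{-3}$;*
2. *for each fixed $\sigma$ and all $w>0$, $\mathbb P(\operatorname{dist}(Y_k,\Theta_k)\le w)\le Bw$.*

*If $AB/r$ is below a suitable absolute constant, there is a random set $V$ of indices with $\mathbb P(j\in V)\ge3/4$ for every $j$ and the following property. The information $\mathcal G=(\omega,V,(\sigma_j)_{j\notin V})$ determines all quantizer outputs, and given $\mathcal G$ the signs $(\sigma_j)_{j\in V}$ are independent and uniform.*

*Proof of Theorem 2.* The upper bound in (15) is (11). For (14), project the output of Theorem 1 onto the ball of radius $\sqrt E$ in $L^2[-L,L]$. This does not increase the error, and it makes $\mathrm{MSE}_L\le2E/L$.

For the lower bounds, take $\sigma$ uniform and bound the Bayes risk. Let $\omega=(\nu,(\Theta_k)_k)$ and $Y_k=\nu T_k(\sigma)$.

For (14), take $\nu=1$. The dither gives condition 2 of Lemma 6 with $B=2/\Delta$. For (15), take $\nu$ uniform on $[1,1+1/(2\alpha)]$, independent of everything else. For fixed $\sigma$ and thresholds, $Y_k$ is then uniform on an interval of length at least $T_-/(2\alpha)$. So condition 2 holds with $B=4K\alpha/T_-$, whatever the thresholds are.

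In both cases $B\asymp\alpha K/R$. By Lemma 5, condition 1 holds with $A\asymp aR/\alpha$ and $r=\theta/\alpha\asymp R$, and $r\le\pi$. Thus $AB/r\asymp a/\varepsilon$. Lemma 6 applies whenever $a\le c_1\varepsilon$, for a small constant $c_1\le\eta$. Revealing $\mathcal G$ to the decoder can only lower the Bayes risk, so

$$
\mathcal M_L\ge\frac1{2L}\,\mathbb E\int_{-L}^L\operatorname{Var}\big(x_{\sigma,\nu}(t)\mid\mathcal G\big)\,dt. \tag{17}
$$

*Local error.* Use family A with $n=\lfloor L/(2\ell)\rfloor$, so that $n+1\asymp1+L$. The conditional variance is

$$
a^2\nu^{-2}\sum_{j\in V}Q'(t/\nu-j\ell)^2 .
$$

Since $\nu\le3/2$ and $0\le j\ell\le L/2$, the argument $t/\nu-j\ell$ covers $[-L/6,L/6]$ as $t$ runs over the window. Also $Q'(0)\ne0$. Hence

$$
\mathcal M_L\gtrsim a^2(n+1)\frac{\min\{L,1\}}{L}\gtrsim a^2. \tag{18}
$$

For $\mathcal B$, take $a=c_1\varepsilon$. For $\mathcal E$, note that

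$$
\|x_{\sigma,1}\|_2^2\le\|x_{\sigma,1}\|_\infty\|x_{\sigma,1}\|_1\lesssim a^2(n+1).
$$

So $a=c_1\min\{\varepsilon,(n+1)^{-1/2}\}$ is admissible when $c_1$ is small. This proves (14).

*Drift.* Let $n=\lfloor L/(5\ell)\rfloor$, and let $C_2$ be a large constant. If $n<C_2\alpha^2$, then $L\lesssim\alpha^2$, and (15) follows from (18). Otherwise use family B with $a=c_1\min\{\varepsilon,\alpha/\sqrt n\}$. Put

$$
W(s)=\eta\sum_{j=n+1}^{2n}Q'(s-j\ell),\qquad \zeta_\sigma=\tau_\sigma+\frac a\alpha\sum_{j=1}^n\sigma_j .
$$

Then $|\zeta_\sigma|\le n+1$, and uniformly in $t$,

$$
\nu\big(x_{\sigma,\nu}(t)+\alpha\big)=\alpha+W(t/\nu+\zeta_\sigma)+O(a). \tag{19}
$$

Obtain $\bar\sigma$ from $\sigma$ by resampling the signs in $V$. The right side of (17) equals

$$
\frac1{4L}\,\mathbb E\int_{-L}^L|x_{\bar\sigma,\nu}-x_{\sigma,\nu}|^2 .
$$

By Markov's inequality, $|V|\ge n/2$ with probability at least $1/2$. On that event and given $\mathcal G$, the variable $Z=\sum_j(\bar\sigma_j-\sigma_j)$ is a sum of between $n$ and $2n$ independent uniform signs. Its fourth moment is at most three times its squared variance. The Paley–Zygmund and Chebyshev inequalities show that $\sqrt n/2\le|Z|\le8\sqrt n$ with conditional probability at least $3/16-1/32$.

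Suppose that this occurs. By Lemma 5, $h=\zeta_{\bar\sigma}-\zeta_\sigma=aZ/\alpha+O(a)$. For $C_2$ large and $c_1$ small,

$$
\frac{a\sqrt n}{4\alpha}\le|h|\le\frac{|I|}2 .
$$

On each interval $I+j\ell$ with $n<j\le2n$, we have $|W'|\ge\eta\gamma$. The points $s$ for which $s$ and $s+h$ lie in the same such interval form a set of measure at least $n|I|/2$. On this set $|W(s+h)-W(s)|\ge\eta\gamma|h|$.

The corresponding times $t=\nu(s-\zeta_\sigma)$ satisfy $|t|\le\frac32(2n\ell+n+2)\le L$. At these times (19) gives $|x_{\bar\sigma,\nu}-x_{\sigma,\nu}|\gtrsim a\sqrt n/\alpha$, again because $C_2$ is large. Therefore

$$
\mathcal M_L(\mathcal B)\gtrsim\frac nL\cdot\frac{a^2n}{\alpha^2}\asymp\min\Big\{1,\frac{\varepsilon^2L}{\alpha^2}\Big\}.
$$

Together with (18), this proves (15). ∎

By (15), no analogue of (1) holds on $\mathcal B$ uniformly in $L$. Once $\Omega L\ge\alpha^24^N/R^2$, every decoder has worst-case error of order $c^2$.

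### C. Comparison with the Classical Method

The benchmark in [1] is the error $c^2/(3K^2\,OS)$ of a classical ADC with linear reconstruction. The oversampling factor of the IF-TEM is of order $1/R$. So for each fixed $\alpha>1$, the ratio of (10) to this benchmark is $O(R)$. However, the classical ADC also benefits from nonlinear decoding, and a fair comparison must allow for this.

We include in the comparison an IF-TEM that records *time stamps*. Let $K\ge4$ and $\Delta'=(T_+-T_-)/(K-2)$, so that $\Delta\le\Delta'\le2\Delta$. With shared i.i.d. dither $U_k$ uniform on $[0,\Delta')$, the encoder stores the $N$-bit word

$$
\big\lfloor(t_k-U_k)/\Delta'\big\rfloor\bmod K. \tag{20}
$$

If the cell of $t_k$ is known, each of $t_{k\pm1}$ lies in a known interval of length $(K-1)\Delta'$, which meets at most $K$ cells. Starting from $t_0=0$, the decoder thus recovers every cell. The cell midpoints are $t_k+d_k$, with $d_k$ i.i.d. uniform on $[-\Delta'/2,\Delta'/2]$.

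**Theorem 3.** *The following statements hold for every $L>0$.*

*(a) A classical sampler with $OS\ge1/R_0$ and any nonadaptive threshold quantizer satisfies $\mathcal M_L(\mathcal B)\gtrsim c^2\,OS^{-2}\,4^{-N}$. The dithered uniform quantizer attains this order.*

*(b) Under (3) and for $N\ge2$, the IF-TEM with time stamps (20) satisfies $\mathcal M_L(\mathcal B)\asymp c^2R^4\,4^{-N}$.*

*Proof.* For the lower bounds we repeat (17) and (18) with family A and $\nu=1$.

In (a), the input is $\mu+x_{\sigma,1}\in\mathcal B$, where $\mu$ is independent, uniform on $[-1/2,1/2]$ and included in $\omega$. Lemma 6 applies with $A\asymp a$, $B=2K$ and $r=T_s$, so we may take $a\asymp1/(K\,OS)$. In (b), $Y_k=G_\sigma(k)$. By Lemma 5 we have $A\asymp a/\alpha$, $B=2/\Delta'$ and $r\asymp R$, so we may take $a\asymp R\varepsilon$.

For the upper bound in (b), let $\tilde x\in\mathcal B$ be any signal whose firing times are within $\Delta'/2$ of the observed midpoints. Define $\tilde F$ and $\tilde G$ from $\tilde x$ as in (6). The continuous function $D=\tilde G-G$ satisfies $|D(k)-d_k|\le\Delta'/2$ for all $k$.

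Let $m=\max\{1,\lfloor1/(4R)\rfloor\}$, and let $\xi_i$ be the variable in (7), with step $\Delta'$, for the block $\{im,\dots,im+m-1\}$. At the smallest $d_k$ of the block, $D(k)\le\xi_i$. At the largest, $D(k)\ge-\xi_i$. By continuity, some $u_i\in[im,im+m-1]$ has $|D(u_i)|\le\xi_i$.

The points $p_i=G(u_i)$ have gaps at most $(2m-1)\pi R\le\pi R_0$, and $|p_i-G(im)|\le\pi$. The function $H=\tilde F-F$ satisfies

$$
|H(p_i)|=|\tilde F(G(u_i))-\tilde F(\tilde G(u_i))|\le(\alpha+1)\xi_i .
$$

Lemma 1, applied to $H(t+\cdot)$, gives

$$
|\tilde x(t)-x(t)|^2\lesssim\alpha^2\sum_i\frac{\xi_i^2}{\langle G(im)-t\rangle^2}.
$$

The right side does not depend on $\tilde x$. The points $G(im)$ are deterministic and at least $mT_-\gtrsim1$ apart. By (7), its expectation is $O(\alpha^2\Delta^2/m^2)=O(R^2\varepsilon^2)$. We take $\hat x(t)$ to be the maximum of $\tilde x(t)$ over all such $\tilde x$. By compactness of $\mathcal B$, it is upper semicontinuous in $t$ and the data, hence measurable.

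For the upper bound in (a), use the same argument with step $2/K$, with $1/OS$ in place of $R$, and with $G(u)=uT_s$, $H=\tilde x-x$ and $D=H\circ G$. Now $|H(p_i)|\le\xi_i$, and the bound on $|H|$ in Lemma 1 gives an MSE of $O((Km)^{-2})=O((K\,OS)^{-2})$. ∎

Now give the classical sampler the largest firing rate $1/T_-$ of the IF-TEM, so that $OS\asymp1/R$. By (15), on $\mathcal B$ the interval encoder is at best a constant factor better than the dithered classical ADC. With time stamps, the IF-TEM error is smaller by a factor of order $R^2$ on every window.

## V. IF-TEM for FRI Signals

In the FRI scheme of [1], a $T$-periodic pulse stream is filtered before it is time encoded. The encoder input is a real trigonometric polynomial $y(t)=\sum_{|k|\le M}Y[k]e^{2\pi\mathrm ikt/T}$ with $|y|\le c$, and the pulse parameters are computed from the $Y[k]$. Such a signal has infinite energy, but it belongs to $\mathcal B$ with $\Omega=2\pi M/T$.

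**Corollary 1.** *Let $M\ge1$, $\alpha\ge\alpha_0$ and $R=2MT_+/T\le R_0$. Under (2), there are estimates $\hat Y[k]$ with*

$$
\sum_{|k|\le M}\mathbb E\,|\hat Y[k]-Y[k]|^2\lesssim c^2R^24^{-N}\Big(1+\frac M{\alpha^2}\Big).
$$

*With time stamps (20) and $N\ge2$, the right side can be replaced by $c^2R^44^{-N}$.*

*Proof.* Apply Theorem 1 or Theorem 3(b) with $L=T/2$, so that $\Omega L=\pi M$. Let $\hat Y[k]$ be the Fourier coefficients of the decoded signal on $[-T/2,T/2]$, and use Bessel's inequality. ∎

The corollary concerns the Fourier coefficients only, and we do not claim that it is optimal for periodic inputs.

## VI. Conclusion

Under independent uniform quantization errors and condition (3), a change of decoder improves the IF-TEM error bound for finite-energy BL signals from order $R\,4^{-N}$ to order $R^24^{-N}$. Matching lower bounds give the minimax order on every window, including the cost of drift for bounded signals. On bounded signals, an advantage over the optimally decoded classical ADC that grows with oversampling is impossible with nonadaptive threshold quantization of the intervals, and it is achieved by dithered time stamps. Sharp constants, and the behavior as $\alpha$ or $R$ tends to one, remain open.

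## Appendix

### A. Proof of Lemma 1

Let $\beta=(1-R_0)/2$, $\lambda=1+\beta$ and $f(t)=H(t)\sin(\beta t)/(\beta t)$. Since $H$ grows at most linearly, $f$ is bounded. It has type at most $\lambda$, and $\lambda R_0=R_0(3-R_0)/2<1$.

We may assume that $A=\|f\|_\infty>0$. By (5), $\arccos(f/A)$ is $\lambda$-Lipschitz. Compare a point where $|f|$ is arbitrarily close to $A$ with a point of $S$ within $\pi R_0/2$ of it. This gives

$$
A\cos(\lambda\pi R_0/2)\le\sup_{p\in S}|f(p)|\lesssim\sup_{p\in S}\frac{|H(p)|}{\langle p\rangle}.
$$

Also $\|f'\|_\infty\le\lambda A$. On $[-\pi,\pi]$ the factor $\sin(\beta t)/(\beta t)$ is at least $2/\pi$ and has a bounded derivative. Dividing by it proves the lemma. ∎

### B. Proof of Lemma 2

Substitute $s=G(v)$ and use $\varphi*(\alpha+x)=\alpha+x$. This gives

$$
\Lambda g(u)=\frac{T_+}\theta\int\varphi(G(u)-s)(\alpha+x(s))\,ds=\frac{T_+}{g(u)}\ge1 .
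$$

Hence $\mathcal Pg=g$, and $f=T_+[\psi(\Lambda z)-\psi(\Lambda g)]$.

The numbers $\int_v^uz$ and $\int_v^ug$ have the same sign and have modulus at least $T_-|u-v|$. For $i=0,1$, the mean value theorem and Fubini's theorem give

$$
T_+\int\Big|\varphi^{(i)}\Big(\int_v^uz\Big)-\varphi^{(i)}\Big(\int_v^ug\Big)\Big|\,dv
\lesssim R\int\frac{\big|\int_v^u|e|\big|}{\langle R(u-v)\rangle^3}\,dv\lesssim\frac{e^*(u)}R .
$$

The function $\Lambda z$ is a smooth function of the Lipschitz primitive $\int_0^uz$. Almost everywhere,

$$
(\Lambda z)'(u)=z(u)\,T_+\int\varphi'\Big(\int_v^uz\Big)dv,
$$

and the factor multiplying $z(u)$ is $O(1)$. Since $g\lesssim R$, it follows that

$$
|\Lambda z-\Lambda g|\lesssim\frac{e^*}R,\qquad|(\Lambda z)'-(\Lambda g)'|\lesssim|e|+e^*,\qquad|(\Lambda g)'|\lesssim R .
$$

Finally, $|\psi'|\le1$ and $\psi'$ is $2$-Lipschitz, so

$$
|f'|\le T_+\big(|(\Lambda z)'-(\Lambda g)'|+2|\Lambda z-\Lambda g|\,|(\Lambda g)'|\big)\lesssim R(|e|+e^*).\qquad∎
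$$

### C. Proof of Lemma 3 for $R>R_1$

In this range $R\asymp1$. Call $\tilde x\in\mathcal B$ consistent if its $k$th firing interval is within $\Delta/2$ of $\hat T_k$ for every $k$. The true signal is consistent. Let $z(u)$ be the maximum of $\tilde g(u)$ over consistent signals, where $\tilde F,\tilde G,\tilde g$ are as in (6). By compactness of $\mathcal B$, $z$ is upper semicontinuous in $u$ and the data. It suffices to show that $|\tilde g-g|\lesssim\Delta$ for every consistent $\tilde x$.

Fix an integer $n$. Translate each of the two signals so that its own $n$th firing occurs at time zero, and renumber that firing as $0$. This shifts the arguments of $g$ and $\tilde g$ by the same integer, so we need only consider $u\in[0,1]$.

The firing times now satisfy $|\tilde t_k-t_k|\le|k|\Delta$. For $H=\tilde F-F$,

$$
|H(t_k)|=|\tilde F(t_k)-\tilde F(\tilde t_k)|\le(\alpha+1)|k|\Delta\lesssim\alpha\Delta|t_k| .
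$$

Lemma 1 with $S=\{t_k\}$ gives $|H|+|\tilde x-x|\lesssim\alpha\Delta$ on $[0,\pi]$.

For $u\in[0,1]$, let $t=G(u)\in[0,\pi]$. Then $|\tilde G(u)-t|\le|H(t)|/(\alpha-1)\lesssim\Delta$. Since $\|\tilde x'\|_\infty\le1$, we get $|\tilde x(\tilde G(u))-x(t)|\lesssim\alpha\Delta$. By (6),

$$
|\tilde g(u)-g(u)|\lesssim\frac{\theta}{(\alpha-1)^2}\,\alpha\Delta\lesssim\Delta.\qquad∎
$$

### D. Proof of Lemma 5

Bars denote quantities formed from $\bar\sigma$. Let $h=[\bar P_j(+\infty)-P_j(+\infty)]/\alpha$, so that $|h|\le2a$. Then $\bar s_i=s_i$ for $i\le j$, and $\bar s_i=s_i-h$ for $i>j$.

Put $h_t=0$ for $t\le s_j$ and $h_t=h$ for $t>s_j$, and let $D(t)=\bar\Phi(t-h_t)-\Phi(t)$. For $t\le s_j$,

$$
D(t)=(\bar P_j-P_j)(t-s_j)+\sum_{i>j}\big[P_i(t-s_i+h)-P_i(t-s_i)\big].
$$

For $t>s_j$,

$$
\begin{aligned}
D(t)={}&\big[\bar P_j(t-s_j-h)-\bar P_j(+\infty)\big]-\big[P_j(t-s_j)-P_j(+\infty)\big]\\
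&+\sum_{i<j}\big[P_i(t-s_i-h)-P_i(t-s_i)\big].
\end{aligned}
$$

In both sums $|t-s_i|\ge|t-s_j|+|i-j|$. The rapid decay of $q$ and its derivatives, with the mean value theorem, gives on each half-line

$$
|D(t)|+|D'(t)|\lesssim a\langle t-s_j\rangle^{-3}.
$$

Let $t=G_\sigma(u)$ and $\bar t=G_{\bar\sigma}(u)$. By (16),

$$
|ur-j\ell|=\frac{|\Phi(t)-\alpha j\ell|}{\alpha}\le\tfrac32|t-s_j|+1,
$$

so $\langle t-s_j\rangle^{-3}\lesssim\langle ur-j\ell\rangle^{-3}$. Since $\bar\Phi(\bar t)=\Phi(t)$ and $\bar\Phi'\ge\alpha/2$,

$$
|\bar t-(t-h_t)|\le\frac{2|D(t)|}{\alpha}\lesssim\frac a\alpha\langle ur-j\ell\rangle^{-3}. \tag{21}
$$

In family A, $h=0$, and (21) is the second assertion. In family B at $u=0$, we have $t=\tau_\sigma\le1<s_j$, so $h_t=0$, and (21) gives the third assertion. Summing it over the coordinates gives the bound for arbitrary sign vectors.

By (5) and (16), $|\bar\Phi''|\le1/2$. Hence

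$$
|\bar\Phi'(\bar t)-\Phi'(t)|\le|D'(t)|+\tfrac12|\bar t-(t-h_t)|\lesssim a\langle ur-j\ell\rangle^{-3}.
$$

We have $G_\sigma'(u)=\theta/\Phi'(t)$ and $\theta/\alpha^2\asymp R/\alpha$. Therefore $|G_{\bar\sigma}'(u)-G_\sigma'(u)|\lesssim(aR/\alpha)\langle ur-j\ell\rangle^{-3}$. Integrating over $[k,k+1]$ and using $r\le\pi$ proves the first assertion. ∎

### E. Proof of Lemma 6

Fix $\omega$. For each $k$ separately, read the signs in order of increasing $|kr-j\ell|$, with a fixed rule for ties. Stop as soon as the signs read determine the $k$th output, which may happen before any sign is read. Let $V$ be the set of indices that are read for no $k$.

Changing signs in $V$ alters none of these readings. For fixed $\omega$, the sign vectors with a given value of $\mathcal G$ therefore form a subcube with free coordinates $V$, on which all outputs are constant. This proves the statements about $\mathcal G$.

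Suppose that $j$ is read for $k$. Then some $\bar\sigma$ agrees with $\sigma$ on the signs read earlier and has a different $k$th output. A threshold lies between $Y_k(\omega,\sigma)$ and $Y_k(\omega,\bar\sigma)$. By condition 1,

$$
\operatorname{dist}(Y_k,\Theta_k)\le A\sum_{i:\,|kr-i\ell|\ge|kr-j\ell|}\langle kr-i\ell\rangle^{-3}\le CA\langle kr-j\ell\rangle^{-2}.
$$

By condition 2 and a union bound,

$$
\mathbb P(j\notin V)\le CAB\sum_{k\in\mathbb Z}\langle kr-j\ell\rangle^{-2}\le\frac{C'AB}{r},
$$

where $C$ and $C'$ are absolute constants. The right side is at most $1/4$ when $AB/r\le1/(4C')$. ∎
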